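# The Price of Confidence for Importance-Weighted Sampling in Stochastic Environments with Side Information

Claude

*Autonomous unpublished manuscript*

**Abstract**

Seldin et al. [2012b] found that importance-weighted rewards keep themselves under control in stochastic multiarmed bandits, so that EXP3 has $\tilde O(\sqrt{KT})$ regret with high probability without any confidence terms. One of their motivations was bandits with side information. We determine how much of this effect survives there. With $K$ actions, $N$ policies and $T$ rounds, the best regret that EXP4 can guarantee with probability $1-\delta$ in stochastic environments is, up to logarithmic factors,
$$\min\left\{\sqrt{KT/\delta},\ \sqrt{NT},\ K^{1/3}T^{2/3}\right\}.$$
The lower bound holds for every algorithm that explores uniformly and weights policies in the order of their unbiased importance-weighted rewards, however it adapts its parameters. The first term is attained for all $\delta$ at once by EXP4 with the usual time-varying learning rate. The usual constant rate does not attain it.

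## 1. Introduction

In multiarmed bandits with side information, the learner sees a context before each choice and competes with the best of $N$ policies. Importance weighting lets one observed reward update the estimates of all policies. EXP4 [Auer et al., 2002] plays a Gibbs distribution over these estimates and has expected regret $O(\sqrt{KT\ln N})$, even against an oblivious adversary.

High-probability bounds are harder to obtain, because the estimate of a policy has large variance when its actions are rarely played. Algorithms with optimal high-probability regret control this variance explicitly. EXP4.P [Beygelzimer et al., 2011] adds confidence terms to the estimates, and EXP4-IX [Neu, 2015] biases the importance weights. Dudík et al. [2011a] and Agarwal et al. [2014] choose the distribution over policies subject to variance constraints.

Against an adversary, uncorrected estimates can fail badly [Lattimore and Szepesvári, 2020, Chapter 11]. In stochastic environments there was reason to hope that no correction is needed. Seldin et al. [2011] analyzed plain Gibbs sampling with side information. Without side information, Seldin et al. [2012a] obtained a high-probability $\tilde O(K^{1/3}T^{2/3})$ bound and observed that confidence terms hurt in practice. Seldin et al. [2012b] improved the bound to $\tilde O(\sqrt{KT})$ through a feedback argument. While the estimate of the best action is near the top, that action is played often, so its estimate is accurate and stays near the top.

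With side information, a policy near the top may still have weight only $1/N$, and the same argument gives $\tilde O(\sqrt{NT})$. This is vacuous for the large policy classes that motivate importance weighting. We ask whether the loss is real, and what plain importance-weighted sampling guarantees when $N$ is large.

### 1.1. Summary of the Main Contributions

Theorem 1 bounds the regret of EXP4 with a time-varying learning rate by $\tilde O(\sqrt{KT/\delta})$, with only logarithmic dependence on $N$. It rests on Lemma 2, a form of stability that does survive side information: once the Gibbs distribution performs well, it keeps performing well, even if the best policy loses its weight.

Theorem 3 is a lower bound for all algorithms that respect the order of the estimates. It covers data-dependent learning and exploration rates, other symmetric regularizers, and doubly robust estimates. For $N\ge T$ and $\delta=1/T$, none of these algorithms improves on the rate $K^{1/3}T^{2/3}$ by more than logarithmic factors.

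Theorem 4 matches this lower bound in $K$, $N$, $T$ and $\delta$, up to logarithmic factors.

Theorem 5 shows that with the usual constant learning rate, the dependence on $\delta$ deteriorates from $1/\sqrt\delta$ to $1/\delta$.

## 2. Problem Setting and Definitions

There are $K$ actions and a list $\Pi$ of $N$ policies. As in Auer et al. [2002], a policy $\pi$ recommends a distribution $\pi(\cdot|x)$ over actions in context $x$. The pairs $(X_t,r_t)$ of contexts and reward vectors $r_t\in[0,1]^K$ are i.i.d. In round $t$ the learner sees $X_t$, draws $A_t$ from $\tilde\rho_t(\cdot|X_t)$, and observes $R_t\equiv r_t(A_t)$. The rule $\tilde\rho_t$ is determined by the history $\mathcal H_{t-1}$, which includes any private randomness. We write $\mathbb E_t$ for expectation given $\mathcal H_{t-1}$.

Let $R(\pi)\equiv\mathbb E\sum_a\pi(a|X_1)r_1(a)$, let $\pi^*$ maximize $R$ over $\Pi$, and let $\Delta(\pi)\equiv R(\pi^*)-R(\pi)$. The regret is the random variable
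$$\mathrm{Reg}_T\equiv\sum_{t=1}^T\big(R(\pi^*)-\mathbb E_t[R_t]\big).$$
With probability $1-\delta$ it is within $O(\sqrt{T\ln(1/\delta)})$ of $TR(\pi^*)-\sum_tR_t$.

Throughout, $2\le K\le\min\{N,T\}$ and $\delta\in(0,\frac12]$. The letters $c$ and $C$ denote positive absolute constants. We define
$$L\equiv\ln\frac{NT}{\delta},\qquad \Psi\equiv\min\left\{\sqrt{KT/\delta},\ \sqrt{NT},\ K^{1/3}T^{2/3}\right\}.$$
Then $L>2$ and $e^{-2L}\le\delta/(8T^2)$. The notation $\tilde O$ hides powers of $L$.

## 3. Algorithms

All the algorithms we study have the following form.

> **Algorithm 1: Importance-weighted sampling.**
>
> Set $\hat R_0(\pi)=0$ for all $\pi$. For $t=1,2,\dots$:
>
> 1. Based on $\mathcal H_{t-1}$, choose a distribution $\rho_t$ over $\Pi$, a rate $\varepsilon_t\in[0,1/K]$, and a baseline function $b_t(x,a)\in[0,1]$.
> 2. Let $\tilde\rho_t(a|x)=(1-K\varepsilon_t)\sum_\pi\rho_t(\pi)\pi(a|x)+\varepsilon_t$.
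> 3. Observe $X_t$, play $A_t\sim\tilde\rho_t(\cdot|X_t)$, and observe $R_t$.
> 4. Let $R_t^a=b_t(X_t,a)+\dfrac{R_t-b_t(X_t,A_t)}{\tilde\rho_t(A_t|X_t)}\,\mathbb I_{\{A_t=a\}}$.
> 5. Let $R_t^\pi=\sum_a\pi(a|X_t)R_t^a$ and $\hat R_t(\pi)=\hat R_{t-1}(\pi)+R_t^\pi$.

The choice $b_t=0$ gives importance-weighted rewards, $b_t=1$ corresponds to importance-weighted losses, and a fitted reward model gives doubly robust estimates [Dudík et al., 2011b]. If all actions have positive probability, then $\mathbb E_t[R_t^\pi]=R(\pi)$.

We call an algorithm of this form **order-preserving** if
$$\hat R_{t-1}(\pi)<\hat R_{t-1}(\pi')\quad\text{implies}\quad\rho_t(\pi)\le\rho_t(\pi').$$
Examples are Gibbs sampling at any temperature, $\varepsilon$-greedy, and follow-the-regularized-leader with any regularizer that is symmetric in the policy weights.

By **EXP4** we mean the order-preserving algorithm with $b_t=0$, a deterministic nonincreasing sequence $\varepsilon_t\in(0,\frac1{2K}]$, and
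$$\rho_t(\pi)\propto e^{\varepsilon_t\hat R_{t-1}(\pi)}.$$
As in Seldin et al. [2012b], one sequence serves as both learning rate and exploration rate. **Anytime EXP4** uses
$$\varepsilon_t=\min\left\{\frac1{2K},\sqrt{\frac{\ln N}{Kt}}\right\},$$
which depends on neither $T$ nor $\delta$.

## 4. Analysis

We start with the upper bound.

**Theorem 1** *In every stochastic environment, with probability at least $1-\delta$, anytime EXP4 satisfies*
$$\mathrm{Reg}_T\le CL^{5/2}\sqrt{KT/\delta}.$$

Let $\Delta_t\equiv\sum_\pi\rho_t(\pi)\Delta(\pi)\ge0$ be the regret of the Gibbs distribution in round $t$. The main step is to show that a small value of $\Delta_s$ in a single round controls the rest of the game.

**Lemma 2** *For anytime EXP4, with probability at least $1-\delta/(8T)$, for all $s$ with $600KL^2\le s\le T$,*
$$\sum_{t=s}^T\Delta_t\le4T\Delta_s+CL^4\,T\sqrt{K/s}.\tag{1}$$

Lemma 2 depends on $\delta$ only logarithmically. The factor $1/\sqrt\delta$ in Theorem 1 comes from the wait for the first good round. The next theorem shows that this cost cannot be tuned away.

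**Theorem 3** *There is an absolute constant $c_0>0$ such that the following holds whenever $\max\{\delta,\,K/N,\,(K/T)^{1/3}\}\le c_0$. There is a list of $N$ policies such that every order-preserving algorithm, in some stochastic environment with two contexts, satisfies*
$$\mathbb P\left(\mathrm{Reg}_T\ge\frac{c\,\Psi}{\sqrt{\ln T}}\right)>\delta.$$

**Theorem 4** *For all $K,N,T,\delta$ there is a sequence $\varepsilon_t$ such that, in every stochastic environment, EXP4 satisfies $\mathrm{Reg}_T\le CL^{5/2}\Psi$ with probability at least $1-\delta$.*

The usual constant rate has the same order of expected regret as the anytime rate, but a heavier tail.

**Theorem 5** *Let EXP4 use the constant rate $\varepsilon=\sqrt{\ln N/(KT)}$, and let $2\sqrt{KT}\le x\le\min\{\sqrt{NT/2},\sqrt{T/(18\varepsilon)}\}$. For some list of $N$ policies and some stochastic environment,*
$$\mathbb P\left(\mathrm{Reg}_T\ge\frac{cx}{\sqrt{\ln T}}\right)\ge\frac1{90x}\sqrt{\frac{KT}{\ln N}}.$$

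Theorems 3 and 5 use randomized policies. For importance-weighted rewards and small $\delta$, deterministic policies suffice.

**Proposition 6** *There is a list of $N$ deterministic policies such that every order-preserving algorithm with $b_t=0$ and uniform $\rho_1$, in some stochastic environment, has regret at least $c\min\{\sqrt{NT},K^{1/3}T^{2/3}\}/\ln T$ with probability at least $1/(120KT)$.*

Theorems 4 and 5 and Proposition 6 are proved in the supplementary material.

### 4.1. Proofs of the Upper Bound

We use the maximal Hoeffding–Azuma inequality. If each adapted variable $Y_t$ lies in an interval of deterministic length $\ell_t$, then the probability that $\sum_{i\le t}(Y_i-\mathbb E_iY_i)\ge y$ for some $t\le n$ is at most $\exp(-2y^2/\sum_{i\le n}\ell_i^2)$. The same holds for lower deviations.

Consider EXP4 with any admissible sequence $\varepsilon_t$. By the definition of $\tilde\rho_t$,
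$$\mathrm{Reg}_T\le\sum_{t\le T}\Delta_t+K\sum_{t\le T}\varepsilon_t.\tag{2}$$
Since $\tilde\rho_t\ge\varepsilon_t$ and $\tilde\rho_t\ge\frac12\sum_\pi\rho_t(\pi)\pi$, we also have
$$0\le R_t^\pi\le\frac1{\varepsilon_t},\qquad\sum_\pi\rho_t(\pi)R_t^\pi\le2,\qquad\sum_\pi\rho_t(\pi)(R_t^\pi)^2\le\frac2{\tilde\rho_t(A_t|X_t)}.\tag{3}$$
Define $Q_t\equiv\sum_\pi\rho_t(\pi)\big(R_t^\pi+\varepsilon_t(R_t^\pi)^2\big)$. From (3) and the inequality $e^z\le1+z+z^2$ for $z\le1$,
$$\ln\sum_\pi\rho_t(\pi)e^{\varepsilon_tR_t^\pi}\le\varepsilon_tQ_t,\qquad Q_t\in[0,4],\qquad\mathbb E_tQ_t\le R(\pi^*)-\Delta_t+2K\varepsilon_t.\tag{4}$$

Let $Z_t\equiv\hat R_t(\pi^*)-tR(\pi^*)$, which is a martingale. The next lemma is the standard potential argument for exponential weights [Auer et al., 2002; Bubeck and Cesa-Bianchi, 2012].

**Lemma 7** *There is an event $E_1$ of probability at least $1-\delta/(8T)$ on which, for all $t\le T$,*
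$$\sum_{i\le t}Q_i\le tR(\pi^*)-\sum_{i\le t}\Delta_i+2K\sum_{i\le t}\varepsilon_i+4\sqrt{tL},\tag{5}$$
$$Z_t+\sum_{i\le t}\Delta_i\le\frac{\ln N}{\varepsilon_t}+2K\sum_{i\le t}\varepsilon_i+4\sqrt{tL}.\tag{6}$$

**Proof of Lemma 7** By (4) and Hoeffding–Azuma, (5) fails for a given $t$ with probability at most $e^{-2L}$. A union bound gives $E_1$.

The function $\Phi_t(\varepsilon)\equiv\frac1\varepsilon\ln\big(\frac1N\sum_\pi e^{\varepsilon\hat R_t(\pi)}\big)$ is nondecreasing in $\varepsilon$ by Jensen's inequality. By (4), $\Phi_t(\varepsilon_t)\le\Phi_{t-1}(\varepsilon_t)+Q_t$. Since $\Phi_0=0$ and the rates do not increase,
$$\hat R_t(\pi^*)-\frac{\ln N}{\varepsilon_t}\le\Phi_t(\varepsilon_t)\le\sum_{i\le t}Q_i.$$
Together with (5), this gives (6). ■

By (6), large regret forces $Z_t$ far below zero. A martingale that cannot rise high is unlikely to fall far, and we show that $Z_t$ cannot rise high before the first good round.

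**Proof of Theorem 1** If $\delta T<300K$, the claim follows from $\mathrm{Reg}_T\le T$. Otherwise let
$$s\equiv\lceil\delta TL^3\rceil\ge600KL^2,\qquad H\equiv8\sqrt{KLs}.$$
Substituting the anytime rate into (6) shows that on $E_1$, for all $t\le T$,
$$Z_t+\sum_{i\le t}\Delta_i\le8\sqrt{KL\max\{t,s\}}.\tag{7}$$

Let $\tau$ be the first $t\in(s,T]$ with $\Delta_t\le H/s$, and let $\tau=T+1$ if there is none. Since $\Delta_t$ is determined by $\mathcal H_{t-1}$, the time $\tau-1$ is a stopping time.

On $E_1$ we have $Z_t\le H$ for all $t<\tau$. For $t\le s$ this follows directly from (7). For $s<t<\tau$, inequality (7) gives
$$Z_t\le H\sqrt{t/s}-(t-s)H/s\le H.$$

Put $x\equiv4H/\delta$. Let $\nu$ be the minimum of $\tau-1$ and the first time that $Z_t\notin(-x,H]$. The increments of $Z$ up to time $T$ are at most $1/\varepsilon_T\le2T$. Thus $Z_\nu\le H+2T$ always, and $Z_\nu\le H$ on $E_1$. By optional stopping,
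$$0=\mathbb EZ_\nu\le-x\,\mathbb P(Z_\nu\le-x)+H+2T\,\mathbb P(E_1^c).$$
Hence $\mathbb P(Z_\nu\le-x)\le(H+1)/x\le\delta/2$.

With probability at least $1-\delta$, the event $E_1$, the event $Z_\nu>-x$, and the event of Lemma 2 all hold. In that case $\nu=\tau-1$, and (7) gives
$$\sum_{t<\tau}\Delta_t\le8\sqrt{KLT}+H+x.$$
If $\tau\le T$, then Lemma 2 applied at $\tau$ gives
$$\sum_{t=\tau}^T\Delta_t\le4TH/s+CL^4T\sqrt{K/s}.$$
Adding these bounds and using (2),
$$\mathrm{Reg}_T\le C\left(\sqrt{KLT}+\frac{\sqrt{KLs}}{\delta}+L^4T\sqrt{\frac Ks}\right).$$
Substituting the value of $s$ completes the proof. ■

**Proof of Lemma 2** We track the median of $\Delta(\pi)$ under $\rho_t$. Policies at or below the median carry at least half of the weight, so their *average* estimate has bounded increments, whatever their individual variances.

Let the game continue beyond round $T$. Let $m_t$ be the smallest $u$ with $\rho_t(\{\pi:\Delta(\pi)\le u\})\ge\frac12$. Put $\kappa\equiv300L^2$ and $n_s\equiv2\lfloor s/(2\kappa)\rfloor$. For $s\ge600KL^2$ we have $s/(2\kappa)\le n_s\le s/\kappa$, and $\varepsilon_t=\sqrt{\ln N/(Kt)}$ for all $t\ge s$.

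*One block.* Fix such an $s$ and define
$$e_t\equiv\sum_\pi\rho_t(\pi)\max\{\Delta(\pi)-m_s,0\}.$$
We claim that with probability at least $1-e^{-2L}$,
$$\sum_{t=s}^{s+n_s-1}e_t\le3\sqrt{Ks}.\tag{8}$$

Condition on $\mathcal H_{s-1}$. Let $S\equiv\{\pi:\Delta(\pi)\le m_s\}$ and $W_t\equiv\rho_t(S)$, so that $W_s\ge\frac12$. Let $\rho_t^S$ be $\rho_t$ conditioned on $S$, and define
$$\xi_t\equiv\sum_\pi\rho_t^S(\pi)R_t^\pi-Q_t.$$
Let $v$ be the distribution proportional to $\rho_t(\pi)e^{\varepsilon_tR_t^\pi}$. Jensen's inequality and (4) give $\ln v(S)\ge\ln W_t+\varepsilon_t\xi_t$.

The next distribution $\rho_{t+1}$ is proportional to $v^\beta$, where $\beta=\sqrt{t/(t+1)}$. Since $v(\pi)^\beta\ge v(\pi)$ and $\sum_\pi v(\pi)^\beta\le N^{1-\beta}$, we have $W_{t+1}\ge v(S)N^{\beta-1}$. Moreover, $(1-\beta)\ln N\le(\ln N)/t=K\varepsilon_t^2$. Therefore
$$\ln W_{t+1}\ge\ln W_t+\varepsilon_t\xi_t-K\varepsilon_t^2.\tag{9}$$

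Let $\Delta_t^S\le m_s$ be the mean of $\Delta(\pi)$ under $\rho_t^S$. Then
$$\Delta_t-\Delta_t^S=\sum_{\pi\notin S}\rho_t(\pi)\big(\Delta(\pi)-\Delta_t^S\big)\ge e_t,$$
and so (4) gives $\mathbb E_t\xi_t\ge e_t-2K\varepsilon_t$.

When $W_t\ge\frac14$, (3) and (4) give $\xi_t\in[-4,8]$. Over the block, $\sum_t\varepsilon_t^2\le L/(K\kappa)\le1/(600L)$. By Hoeffding–Azuma, with probability at least $1-e^{-2L}$, all partial sums of
$$\varepsilon_t(\xi_t-\mathbb E_t\xi_t)\,\mathbb I_{\{W_t\ge1/4\}}$$
over the block exceed $-\frac12$. Also, $3K\sum_t\varepsilon_t^2\le0.01$. On this event, if $W_s,\dots,W_t\ge\frac14$, summing (9) yields
$$\ln W_{t+1}\ge-\ln2-0.51+\sum_{i=s}^t\varepsilon_ie_i.$$
In particular $W_{t+1}\ge\frac14$, so by induction the inequality holds throughout the block. Since $W_{t+1}\le1$, it follows that $\sum_i\varepsilon_ie_i\le1.21$. Finally, $\varepsilon_i\ge\sqrt{\ln2/(2Ks)}$ in the block, which proves (8).

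*Joining the blocks.* By a union bound, with probability at least $1-\delta/(8T)$, (8) holds for all starting points in $[600KL^2,T]$. Assume this event and set $s_0=s$.

Given $s_i\le T$, put $d_i\equiv12\kappa\sqrt{K/s_i}$, so that $3\sqrt{Ks_i}\le d_in_{s_i}/2$. By (8), the second half of the block starting at $s_i$ contains a round with $e_t\le d_i$. Call this round $s_{i+1}$. Markov's inequality under $\rho_{s_{i+1}}$ gives
$$m_{s_{i+1}}\le m_{s_i}+2d_i.$$
Since $\Delta_t\le m_{s_i}+e_t$ and $s_{i+1}-s_i\ge n_{s_i}/2$, inequality (8) also gives
$$\sum_{t=s_i}^{s_{i+1}-1}\Delta_t\le(s_{i+1}-s_i)(m_{s_i}+d_i).$$

We have $s_{i+1}\ge s_i(1+\frac1{4\kappa})$, so $\sum_id_i\le10\kappa d_0$. The first $s_i$ that exceeds $T$ is at most $2T$. Hence
$$\sum_{t=s}^T\Delta_t\le2T\left(m_s+240\kappa^2\sqrt{K/s}\right).$$
Markov's inequality gives $m_s\le2\Delta_s$, and (1) follows. ■

### 4.2. Proof of the Lower Bound

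We hide the best policy behind a crowd of policies that agree with each other. While its estimate is below theirs, order preservation keeps its weight small and the variance of its estimate large.

**The environments.** Number the actions $0,1,\dots,k$, where $k=K-1$. There are two equally likely contexts, *idle* and *live*. In the idle context, action $0$ has reward $1$ and the other actions have reward $0$. In the live context, the rewards are independent Bernoulli variables. Under $\mathbb P_0$ they all have mean $\frac12$. Under $\mathbb P_j$, for $1\le j\le k$, the mean of action $j$ is raised to $\frac12+\gamma$, where $\gamma\le\frac14$. We write $p_t(a)\equiv\tilde\rho_t(a|\text{live})$.

**The policies.** Fix $q>0$ with $Kq\le\frac14$, and suppose $N\ge2K$. All policies play action $0$ in the idle context. In the live context, $\pi_0$ plays each nonzero action with probability $q$ and action $0$ otherwise. Policy $\pi_j$ is obtained from $\pi_0$ by moving probability $\frac12$ from action $0$ to action $j$. The list consists of $\pi_1,\dots,\pi_k$ and $N-k$ policies that agree with $\pi_0$ on these two contexts.

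Under $\mathbb P_0$ all policies are optimal, and only exploration causes regret:
$$\mathrm{Reg}_T=\frac k2\sum_t\varepsilon_t\ge\frac K4\sum_t\varepsilon_t.\tag{10}$$
Under $\mathbb P_j$ the best policy is $\pi_j$. Every other policy is worse by $\gamma/4$, and uniform play is worse by at least $\frac14$. Therefore
$$\mathrm{Reg}_T\ge\frac\gamma8\,\big|\{t\le T:\rho_t(\pi_j)\le\tfrac12\}\big|.\tag{11}$$

For a fixed $j$, let $D_t\equiv2(\hat R_t(\pi_j)-\hat R_t(\pi_0))$. Its increment $d_t$ is $R_t^j-R_t^0$ in live rounds and $0$ in idle rounds. All policies, and uniform play, give each action probability at least $q$ in the live context, so $p_t(a)\ge q$. Under $\mathbb P_0$, for any baselines, $D_t$ is thus a martingale with
$$|d_t|\le\frac2q,\qquad\frac1{8p_t(j)}\le\mathbb E_t[d_t^2]\le\frac1q.\tag{12}$$
The upper bound on the variance holds because, in a live round, the importance-weighted part of $d_t$ has second moment at most $1/p_t(j)+1/p_t(0)$. For the lower bound, the round is live with $A_t=j$ with probability $p_t(j)/2$, and on this event $d_t$ has variance $1/(4p_t(j)^2)$.

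We need two lemmas of a classical kind, a gambler's-ruin estimate and a change of measure in the manner of Lai and Robbins [1985]. Both are proved in Appendix C.

**Lemma 8** *Let $Y_0,\dots,Y_n$ be a martingale with increments at most $b$ in absolute value and conditional variances at most $v$. If $Y_0\ge h$ and $0<9b\le h\le3\sqrt{vn}$, then $\mathbb P(\min_iY_i>0)\ge h/(6\sqrt{vn})$.*

**Lemma 9** *Consider any algorithm in the environments above. Let $\nu\le T$ be a stopping time, and let $E$ be an event determined by $\mathcal H_\nu$ with $\mathbb P_0(E)\ge\alpha$, where $0<\alpha\le\frac12$. Suppose that $\sum_{t\le\nu}p_t(j)\le m$ on $E$, where $m\ge\lambda\equiv\ln(2/\alpha)$. Then for $\gamma=1/(4\sqrt{\lambda m})$ we have $\mathbb P_j(E)\ge\alpha/15$.*

**Proof of Theorem 3** Take $c_0=1/(4\cdot10^6)$ and
$$q\equiv\frac{10^6\,T}{\Psi^2}=10^6\max\left\{\frac\delta K,\ \frac1N,\ (K^2T)^{-1/3}\right\}.$$
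Then $Kq\le\frac14$, $N\ge2K$, and $Kq^{3/2}\sqrt T\ge10^9$. Define
$$t_1\equiv\lceil KqT\rceil,\qquad n\equiv\lfloor T/2\rfloor,\qquad h\equiv\frac{\sqrt{kt_1}}{120}.$$
These satisfy $t_1\le2KqT\le T/2$ and $18/q\le K\sqrt{qT}/170\le h\le3\sqrt{n/q}$. We work under $\mathbb P_0$ until the last step.

*Some policy falls behind.* Choose $j\ge1$ with $\mathbb E\sum_{t\le t_1}p_t(j)\le t_1/k$. The event
$$G\equiv\Big\{\sum_{t\le t_1}p_t(j)\le20t_1/k\Big\}$$
has probability at least $0.95$. On $G$, (12) and the Cauchy–Schwarz inequality give $\sum_{t\le t_1}\mathbb E_t[d_t^2]\ge kt_1/160$.

Let $\tau$ be the minimum of $t_1$ and the first time that $|D_t|\ge h$. Then $|D_\tau|\le2h$, so
$$\mathbb E\sum_{t\le\tau}\mathbb E_t[d_t^2]=\mathbb ED_\tau^2\le4h^2.$$
If $|D_\tau|<h$, then $\tau=t_1$. Markov's inequality therefore gives
$$\mathbb P_0(|D_\tau|<h)\le\mathbb P_0(G^c)+\frac{640h^2}{kt_1}\le0.1.$$
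Since $\mathbb ED_\tau=0$,
$$0.45h\le\mathbb E\max\{-D_\tau,0\}\le2h\,\mathbb P_0(D_\tau\le-h)+0.1h,$$
and so $\mathbb P_0(D_\tau\le-h)\ge0.175$. As $20t_1/k\le80qT$, the event
$$F\equiv\Big\{D_\tau\le-h,\ \sum_{t\le\tau}p_t(j)\le80qT\Big\}$$
has probability at least $\frac18$. It is determined by $\mathcal H_\tau$.

*It stays behind.* Let $F'$ be the event that $F$ holds and $D_t<0$ for all $\tau\le t\le\tau+n$. Apply Lemma 8 to $-D_{\tau+i}$, conditionally on $\mathcal H_\tau$, with $b=2/q$ and $v=1/q$. This gives
$$\mathbb P_0(F')\ge\frac18\cdot\frac{h}{6\sqrt{T/q}}\ge2\alpha,\qquad\text{where }\alpha\equiv\frac{Kq}{2\cdot10^4}.$$
By the choice of $q$, we have $\alpha/15>\delta$.

On $F'$, in rounds $\tau<t\le\tau+n$, the estimate of $\pi_j$ is below those of $N-k$ other policies. Order preservation then gives
$$\rho_t(\pi_j)\le\frac2N\le2q,\qquad p_t(j)\le q+\frac{\rho_t(\pi_j)}2+\varepsilon_t\le2q+\varepsilon_t.\tag{13}$$

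*Either amount of exploration is costly.* Suppose first that $\mathbb P_0(\sum_{t\le T}\varepsilon_t>qT)\ge\alpha$. By (10), with probability at least $\alpha$ the regret is at least $KqT/4\ge\sqrt{T/q}=\Psi/1000$, and we are done.

Otherwise, the event $E\equiv F'\cap\{\sum_{t\le\tau+n}\varepsilon_t\le qT\}$ has $\mathbb P_0(E)\ge\alpha$. On $E$, (13) gives
$$\sum_{t\le\tau+n}p_t(j)\le m\equiv82qT.$$
By the choice of $q$, we have $\lambda=\ln(2/\alpha)\le\frac13\ln(T/K)$ and $m\ge(T/K)^{2/3}\ge\lambda$. Lemma 9 with $\nu=\tau+n$ gives $\mathbb P_j(E)\ge\alpha/15>\delta$ for $\gamma=1/(4\sqrt{\lambda m})$. On $E$, by (11) and (13),
$$\mathrm{Reg}_T\ge\frac{\gamma n}8\ge c\sqrt{\frac T{q\ln T}}.$$
Since $\sqrt{T/q}=\Psi/1000$, the theorem follows. ■

### 4.3. Comparison with Other Regret Bounds

Two bounds for EXP4 with its usual rate follow from standard arguments. Markov's inequality gives $O(\sqrt{KT\ln N}/\delta)$, and bounding the variance of each estimate by $1/\varepsilon_t$ gives $\tilde O(K^{1/4}T^{3/4})$. For large $N$, Theorem 5 shows that their minimum is tight for the constant rate, up to logarithmic factors. Theorem 1 improves the first bound for the anytime rate. Seldin et al. [2012b] preferred a time-varying rate to the doubling trick on grounds of elegance. With side information it is also provably more reliable, since Theorem 5 applies to the last complete epoch of the doubling trick.

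The difference is visible in the moments. Take $K$ fixed and $N=T$. Integrating Theorem 1 shows that the positive part of the regret of anytime EXP4 has second moment $\tilde O(T)$. With the constant rate, the second moment can be of order $T^{5/4}$ up to logarithms. By Theorem 3 with $\delta=(K/T)^{1/3}$, no order-preserving algorithm has worst-case $p$-th moment $\tilde O(T^{p/2})$ for any $p>2$.

The terms $\sqrt{NT}$ and $K^{1/3}T^{2/3}$ in Theorem 4 come from adapting the arguments of Seldin et al. [2012b] and Seldin et al. [2012a], respectively. The latter is also the rate of Epoch-Greedy [Langford and Zhang, 2007]. The new parts are the term $\sqrt{KT/\delta}$ and the lower bound for all three. We do not use Theorem 8 of Seldin et al. [2012b], whose uniformity over an infinite horizon conflicts with the law of the iterated logarithm.

EXP4.P has regret $O(\sqrt{KT\ln(N/\delta)})$ [Beygelzimer et al., 2011]. Theorem 3 therefore separates order-preserving algorithms from unrestricted ones, by a factor of up to $(T/K)^{1/6}$ apart from logarithms.

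Polynomial tails in stochastic bandits have been found in other settings. Fan and Glynn [2025] derive them from optimality of logarithmic regret. Zhan et al. [2026] study the polynomial probability that the estimates of Tsallis-INF misidentify the best arm. Those works concern a fixed problem without side information, whereas ours concerns worst-case regret over many policies.

## 5. Discussion

We have determined, up to logarithmic factors, the regret that plain importance-weighted sampling can guarantee at a given confidence in stochastic environments with side information. A Gibbs distribution that has reached good performance keeps it with high probability, however large the policy class. A good policy can nevertheless stay hidden behind many others with polynomially small probability. To obtain $\sqrt{KT}$ regret with logarithmic dependence on both $N$ and $1/\delta$, an algorithm must change the estimates, depart from their order, or direct its exploration.

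We have not optimized the constants or the logarithmic factors. Proposition 6 covers deterministic policies only for $b_t=0$ and small $\delta$. Whether the whole of Theorem 3 holds for deterministic policies remains open.

## References

Alekh Agarwal, Daniel Hsu, Satyen Kale, John Langford, Lihong Li, and Robert E. Schapire. Taming the monster: A fast and simple algorithm for contextual bandits. In *ICML*, 2014.

Peter Auer, Nicolò Cesa-Bianchi, Yoav Freund, and Robert E. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 32(1), 2002.

Alina Beygelzimer, John Langford, Lihong Li, Lev Reyzin, and Robert E. Schapire. Contextual bandit algorithms with supervised learning guarantees. In *AISTATS*, 2011.

Sébastien Bubeck and Nicolò Cesa-Bianchi. Regret analysis of stochastic and nonstochastic multi-armed bandit problems. *Foundations and Trends in Machine Learning*, 5(1), 2012.

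Miroslav Dudík, Daniel Hsu, Satyen Kale, Nikos Karampatziakis, John Langford, Lev Reyzin, and Tong Zhang. Efficient optimal learning for contextual bandits. In *UAI*, 2011a.

Miroslav Dudík, John Langford, and Lihong Li. Doubly robust policy evaluation and learning. In *ICML*, 2011b.

Lin Fan and Peter W. Glynn. The fragility of optimized bandit algorithms. *Operations Research*, 2025.

Tze Leung Lai and Herbert Robbins. Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics*, 6(1), 1985.

John Langford and Tong Zhang. The epoch-greedy algorithm for multi-armed bandits with side information. In *NIPS*, 2007.

Tor Lattimore and Csaba Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

Gergely Neu. Explore no more: Improved high-probability regret bounds for non-stochastic bandits. In *NIPS*, 2015.

Yevgeny Seldin, Peter Auer, François Laviolette, John Shawe-Taylor, and Ronald Ortner. PAC-Bayesian analysis of contextual bandits. In *NIPS*, 2011.

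Yevgeny Seldin, Nicolò Cesa-Bianchi, Peter Auer, François Laviolette, and John Shawe-Taylor. PAC-Bayes-Bernstein inequality for martingales and its application to multiarmed bandits. *JMLR Workshop and Conference Proceedings*, 26, 2012a.

Yevgeny Seldin, Csaba Szepesvári, Peter Auer, and Yasin Abbasi-Yadkori. Evaluation and analysis of the performance of the EXP3 algorithm in stochastic environments. *JMLR Workshop and Conference Proceedings*, 24:103–116, 2012b.

Jingxin Zhan, Yuze Han, and Zhihua Zhang. Does 1/2-Tsallis-INF also work well for best-arm identification? arXiv:2608.15365, 2026.

## Supplementary Material

### Appendix A. Proof of Theorem 4

Theorem 1 gives the first term of $\Psi$. For the other two we use a constant rate $\varepsilon$. By (2) and (6), on $E_1$,
$$\mathrm{Reg}_T\le\frac{\ln N}\varepsilon+3K\varepsilon T+4\sqrt{TL}-Z_T.\tag{14}$$

If $Y_t\ge0$ and $\mathbb E_t[Y_t^2]\le V$, then $\mathbb E_t[e^{-\lambda(Y_t-\mathbb E_tY_t)}]\le e^{\lambda^2V/2}$ for all $\lambda>0$. The maximal inequality for nonnegative supermartingales then shows that, with probability at least $1-e^{-2L}$,
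$$\min_{t\le T}\sum_{i\le t}(Y_i-\mathbb E_iY_i)\ge-2\sqrt{VTL}.\tag{15}$$
By (3) and $\mathbb E_tR_t^{\pi^*}\le1$, we have $\mathbb E_t[(R_t^{\pi^*})^2]\le\min\{1/\varepsilon,\,2/\rho_t(\pi^*)\}$.

First take $\varepsilon=\frac12(K^2T)^{-1/3}$. Apply (15) to $Y_t=R_t^{\pi^*}$ with $V=1/\varepsilon$. Then (14) gives $\mathrm{Reg}_T\le CLK^{1/3}T^{2/3}$.

Next take $\varepsilon=1/(20\sqrt{NTL})$. Apply (15) to $Y_t=R_t^{\pi^*}\mathbb I_{\{\rho_t(\pi^*)\ge1/(3N)\}}$ with $V=6N$. If the indicator equals one up to round $t$, then (4) and (5) give
$$\ln\big(N\rho_{t+1}(\pi^*)\big)\ge\varepsilon\Big(\hat R_t(\pi^*)-\sum_{i\le t}Q_i\Big)\ge-\varepsilon\Big(2\sqrt{6NTL}+2K\varepsilon T+4\sqrt{TL}\Big)\ge-1.$$
By induction the indicator equals one in all $T$ rounds. Thus $Z_T\ge-2\sqrt{6NTL}$, and (14) gives $\mathrm{Reg}_T\le CL^{3/2}\sqrt{NT}$.

Both rates are at most $1/(2K)$, and in both cases the failure probability is at most $\delta$. ■

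### Appendix B. Proofs of Theorem 5 and Proposition 6

**Proof of Theorem 5** Use the construction of Section 4.2 with $j=1$ and $q=T/x^2$. The assumptions give $Kq\le\frac14$, $q\ge2/N$, $q\ge18\varepsilon$, and $N\ge8K$.

Let $E$ be the event that $D_t<1/\varepsilon$ for all $t\le T$. Apply Lemma 8 to $1/\varepsilon-D_t$ with $h=1/\varepsilon$, $b=2/q$, $v=1/q$ and $n=T$. Its conditions hold because $18/q\le1/\varepsilon\le3x$. We obtain $\mathbb P_0(E)\ge\alpha\equiv1/(6\varepsilon x)$.

On $E$, in every round,
$$\rho_t(\pi_1)\le\frac{e^{\varepsilon D_{t-1}/2}}{N-k}\le\frac4N\le2q,\qquad p_t(1)\le3q.$$
Put $m=3qT$. Since $2/\alpha=12\varepsilon x\le\sqrt{qT}$, we have $\lambda=\ln(2/\alpha)\le\min\{m,\ln T\}$. By Lemma 9 and (11), with $\mathbb P_1$-probability at least $\alpha/15=1/(90\varepsilon x)$, the regret is at least $\gamma T/8\ge cx/\sqrt{\ln T}$. ■

**Proof of Proposition 6** Keep the environments $\mathbb P_0$ and $\mathbb P_1$. Let $\pi_1$ play action $1$ in the live context and action $0$ in the idle context. Let the other $N-1$ policies agree with the policy $\pi_0$ that always plays action $0$. Then (10) and (11) still hold.

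Put $Y_t\equiv\hat R_t(\pi_0)-\hat R_t(\pi_1)$, and let $\sigma$ be the first $t\ge1$ with $Y_t\le0$. For $t\le\sigma$ we have $\rho_t(\pi_1)\le1/N$, and hence
$$p_t(0)\ge1/K,\qquad p_t(1)\le1/N+\varepsilon_t.$$
Under $\mathbb P_0$, the process $Y$ stopped at $\sigma$ is a submartingale, since its drift is zero when $p_t(1)>0$ and positive otherwise. It increases by at most $K$ per round. By optional stopping,
$$\tfrac14=\mathbb E\max\{Y_1,0\}\le\mathbb E\big[Y_{\min\{\sigma,T\}}\mathbb I_{\{Y_1>0\}}\big]\le KT\,\mathbb P_0(\sigma>T).$$

Put $\alpha=1/(8KT)$ and $q=\max\{1/N,(K^2T)^{-1/3}\}$, so that $qT\ge1$. If $\mathbb P_0(\sum_t\varepsilon_t>qT)\ge\alpha$, then (10) gives regret at least $\frac14\sqrt{T/q}$ with probability at least $\alpha$.

Otherwise, $E\equiv\{\sigma>T,\ \sum_t\varepsilon_t\le qT\}$ has $\mathbb P_0(E)\ge\alpha$. Apply Lemma 9 with $\lambda=\ln(16KT)$ and $m=2qT\lambda$. By (11), with $\mathbb P_1$-probability at least $\alpha/15$, the regret is at least $c\sqrt{T/q}/\ln T$. ■

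### Appendix C. Two Martingale Estimates

**Proof of Lemma 8** Put $a\equiv3\sqrt{vn}$. Define $\phi(y)\equiv y-y^3/(3a^2)$ on $[0,a]$ and $\phi(y)\equiv2a/3$ for $y\ge a$. This function is nondecreasing, has a Lipschitz derivative, and satisfies $\frac23\min\{y,a\}\le\phi(y)\le y$.

If $y\ge b$, then for almost every $z$ with $|z-y|\le b$,
$$|\phi''(z)|\le\frac{4\min\{y,a\}}{a^2}\le\frac{6\phi(y)}{a^2}.$$
By Taylor's formula, whenever $Y_i\ge b$, the conditional expectation of $\phi(Y_{i+1})$ is at least $(1-3v/a^2)\phi(Y_i)$.

Let $\sigma$ be the first $i$ with $Y_i<b$. The process stopped at $\sigma$ is nonnegative, and
$$\frac{2a}3\,\mathbb P(\sigma>n)+b\ge\mathbb E\,\phi(Y_{\min\{\sigma,n\}})\ge\Big(1-\frac1{3n}\Big)^n\phi(h)\ge\frac{4h}9.$$
Since $b\le h/9$, we get $\mathbb P(\sigma>n)\ge h/(2a)$. ■

**Proof of Lemma 9** Let $\ell_t$ be the log-likelihood ratio of $\mathbb P_j$ to $\mathbb P_0$ on $\mathcal H_t$. It changes only in live rounds with $A_t=j$. In such a round it changes by $\ln(1+2\gamma\zeta)\ge2\gamma\zeta-4\gamma^2$, where $\zeta=2R_t-1$ is a fair sign under $\mathbb P_0$.

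Since $\lambda\ge1$ and $6\lambda^2\gamma^2\le1$,
$$\mathbb E(1+2\gamma\zeta)^{-\lambda}\le e^{4\lambda\gamma^2}\cosh(2\lambda\gamma)\le e^{6\lambda^2\gamma^2}\le1+12\lambda^2\gamma^2.$$
Such a round has conditional probability $p_t(j)/2$. Hence $\exp\big(-\lambda\ell_t-6\lambda^2\gamma^2\sum_{i\le t}p_i(j)\big)$ is a supermartingale under $\mathbb P_0$. By optional stopping and Markov's inequality,
$$\mathbb P_0(E,\ \ell_\nu\le-2)\le e^{-2\lambda+6\lambda^2\gamma^2m}\le e^{-\lambda}=\frac\alpha2.$$
Therefore $\mathbb P_j(E)\ge e^{-2}\,\mathbb P_0(E,\ \ell_\nu>-2)\ge\alpha/(2e^2)\ge\alpha/15$. ■
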